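# Which Distances Make K-means Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Center based clustering alternates between assigning points to centers by a distance $g$ and moving the centers according to a loss $f$. Known proofs of convergence on arbitrary data require the two steps to decrease a common cost. We prove the converse, without any smoothness assumption on $g$. Consider Lloyd's algorithm in dimension $d\ge3$, or a damped gradient step on each cluster's average squared loss. For a continuous distance with compact balls or connected spheres, the method converges on every dataset if and only if the distance ranks centers as a Bregman divergence does. The symmetric distances with this property are exactly those of Euclidean, spherical and hyperbolic geometry. Among all continuous metrics on $\mathbb R^d$, only those that rank centers as a Mahalanobis or an angular distance does remain. With the Huber loss, only the Euclidean ranking remains. In every other case the method has a cycle of period two.

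## I. Introduction

Lloyd's algorithm for $K$-means [2] repeats two steps: every point joins its nearest center, and every center moves to the mean of its points. The notion of "nearest" is the natural place to encode knowledge about the data, so the Euclidean distance is often replaced by another one. Convergence survives if the replacement is a Bregman divergence [3].

Armacki, Bajović, Jakovetić and Kar [1] give the two steps separate ingredients. A metric $g$ determines the shape of the clusters. A loss $f$, such as the Huber loss [4], moves the centers through a single gradient step. They prove convergence from every initialization, provided that $f$ is increasing with respect to $g$. A coupling of the same kind underlies their distributed method [5]. It is restrictive, since there are statistical reasons to mismatch the two steps [6]. This raises the question of how freely $g$ can be chosen once the center update is fixed.

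In this paper we answer the question in dimension $d\ge3$, for gradient steps on the average loss of a cluster, which include Lloyd's update.

- For the squared loss, convergence on all datasets holds exactly when $g$ ranks centers as a Bregman divergence does (Theorem 1).
- A symmetric $g$ has this property exactly when it comes from one of the three geometries of constant curvature (Theorem 2).
- For the Huber loss, and for every other non-quadratic loss in our class, the coupling assumed in [1] is necessary (Theorem 3).

The distance is only assumed continuous, with a condition on its balls that is not needed for symmetric distances on $\mathbb R^d$. In particular, there is no derivative of $g$ to start from. The convex function that generates the divergence has to be constructed from the absence of cycles.

We next compare with earlier work. It is known that Bregman divergences are essentially the only losses minimized by the mean [7], [8]. See [9] for a version aimed at $K$-means, and [10] for other statistics. These results start from a cost that the update is assumed to minimize. They do not exclude a distance for which the algorithm converges for some other reason, and they do not produce a run that fails to converge. The closest dynamical result we know is [11], which constructs periodic orbits of Hegselmann–Krause opinion dynamics for the $\ell_q$ norms, $q\ne2$, $d\ge3$. Its stubborn agents resemble the immobilized centers used below. A characterization of a similar kind is known for congestion games [12].

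The positive side of Theorem 2 is essentially known [3], [13], [14]. Its negative side is related to Busemann's characterization of the classical geometries by flat bisectors [15], although we assume neither geodesics nor the triangle inequality. The proofs use Debreu's theorem on additive utilities [16] and the Birkhoff–von Neumann theorem [17], [18]. Both are stated in the Appendix.

**Paper organization.** Section II lists the assumptions, and Section III describes the method. Section IV proves the characterization for the squared loss. Section V treats symmetric distances and robust losses. Section VI concludes, and the Appendix collects auxiliary results.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $e_k$ for the standard basis vectors, and $\mathbf 1$ for their sum. The *direction* of $v\neq0$ is $v/\|v\|$. Finitely many vectors *positively span* a space if every vector in it is a combination of them with strictly positive coefficients. This is an open condition, and the coefficients can locally be chosen to depend continuously on the vectors. The $i$-th center and cluster at iteration $t$ are $x_t(i)$ and $C_t(i)$.

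## II. Problem formulation

Throughout, $d\ge3$ and $\Omega\subset\mathbb R^d$ is open and convex. A dataset is a finite set $\mathcal D\subset\Omega$ with weights $p_y>0$. Only ratios of weights will matter. In $f(x,y)$ and $g(x,y)$, the first argument is a center and the second is a data point.

**Assumption 1.** The loss is $f(x,y)=\rho(\|x-y\|)$, with $\rho'(r)=r\,w(r)$. The function $w$ is continuous, positive and non-increasing, with $w(0)=1$. The function $\rho'$ is non-decreasing, and strictly increasing near $0$.

**Remark 1.** The squared loss has $w\equiv1$, and the Huber loss has $w(r)=\min\{1,\delta/r\}$. Put $\psi(v)=w(\|v\|)v$, so that $-\nabla_xf(x,y)=\psi(y-x)$. Then $f(\cdot,y)$ is convex with $1$-Lipschitz gradient, and $\psi$ is a homeomorphism near $0$.

**Assumption 2.** The distance $g:\Omega\times\Omega\to[0,\infty)$ is continuous, and $g(x,y)=0$ if and only if $x=y$.

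**Assumption 3.** At least one of the following holds:

- (a) $\Omega=\mathbb R^d$ and $g$ is symmetric;
- (b) all balls $\{x:g(x,y)\le c\}$ are compact;
- (c) all spheres $\{x:g(x,y)=c\}$ are connected.

**Remark 2.** Every continuous metric on $\mathbb R^d$ satisfies Assumptions 2 and 3. The latter is used only to pass from a local conclusion to a global one.

We say that $y$ *prefers* $a$ to $b$ if $g(a,y)<g(b,y)$. The algorithm sees $g$ only through these preferences.

**Definition 1.** Two distances are *equivalent* if every $y$ has the same preferences under both. The distance $g$ has *two-sided ties* if, whenever $a\ne b$ and $g(a,y)=g(b,y)$, every neighborhood of $y$ contains a point preferring $a$ to $b$ and a point preferring $b$ to $a$.

For example, strictly convex norms have two-sided ties, as one sees by moving $y$ toward $a$ or toward $b$.

Let $\phi:\Omega\to\mathbb R$ be strictly convex and differentiable, hence $C^1$. Its tangent functions and its Bregman divergence are
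$$T_x(y)=\phi(x)+\langle\nabla\phi(x),y-x\rangle,\qquad D(x,y)=\phi(y)-T_x(y).$$
We use three standard facts.

- **(B1)** The map $\nabla\phi$ is a homeomorphism onto an open set. In the coordinates $\nabla\phi(x)$, the function $D(\cdot,y)$ is $C^1$, with gradient $x-y$.
- **(B2)** If $x^+$ lies on the segment $[x,y]$, then $D(x,y)\ge D(x^+,y)+D(x,x^+)$. In particular, $D(\cdot,y)$ increases strictly along rays from $y$.
- **(B3)** For $a\ne b$, the *bisector* $\beta(a,b)=\{T_a=T_b\}$ is a hyperplane. It has normal $\nabla\phi(a)-\nabla\phi(b)$ and strictly separates $a$ from $b$.

## III. The method

Fix a step-size $\alpha\in(0,1]$. Starting from $K$ centers in $\Omega$, the method repeats two steps.

1. *Cluster reassignment:* put each $y\in\mathcal D$ into a cluster $C_{t+1}(i)$ for which $g(x_t(i),y)$ is minimal. Ties are broken arbitrarily.
2. *Center update:* for each nonempty cluster $C=C_{t+1}(i)$, set
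$$x_{t+1}(i)=x_t(i)-\alpha\nabla F_C(x_t(i)),\qquad F_C(x)=\frac{\sum_{y\in C}p_yf(x,y)}{\sum_{y\in C}p_y}.\tag{1}$$
The center of an empty cluster stays where it is.

The centers remain in the convex hull of the data and the initial centers.

**Remark 3.** Update (1) is the gradient step of [1], divided by the weight of the cluster. For the squared loss and $\alpha=1$ it is Lloyd's update. Our cycle constructions use this normalization.

**Definition 2.** The method is *convergent* if the centers converge in every run, for every $K$, every dataset and every initialization. A *cycle* is a run in which the clusterings repeat with period two and some center alternates between two distinct positions. A cycle is *strict* if every data point has a unique nearest center at every iteration.

**Example.** Consider Lloyd's update with the Manhattan distance on $\mathbb R^3$. Give weight $1$ to $z=(2,2,2)$ and to the three points $y_k=z-8e_k$. Give weight $9$ to the three points $b_k=-e_k$. Start with centers $0,b_1,b_2,b_3$.

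Then $z$ joins $0$, since $6<7$, and $y_k$ joins $b_k$, since $9<10$. The centers move to $z$ and $(9b_k+y_k)/10$. Now every $y_k$ joins the center at $z$, since $8<8.1$. The mean of $z,y_1,y_2,y_3$ is $0$, so the centers return to their initial positions. This is a strict cycle.

## IV. Convergence analysis

The main result is the following.

**Theorem 1.** *Let $f$ be the squared loss, let $\alpha\in(0,1]$, and let Assumptions 2 and 3 hold. The following are equivalent:*

1. *The method is convergent.*
2. *The method has no cycle.*
3. *The distance $g$ is equivalent to the Bregman divergence of a strictly convex differentiable function on $\Omega$.*

*If these conditions fail and $g$ has two-sided ties, there is a strict cycle with $K\le2d+1$.*

**Remark 4.** Without two-sided ties, the cycle we construct may use ties. The strict cycles have a positive margin in every assignment. For a fixed clustering, the update is $x\mapsto(1-\alpha)x+\alpha\cdot\text{mean}$, so the oscillation survives small changes of the data, the weights and the initialization. By rounding the weights and splitting points, it also occurs for distinct points of equal weight.

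The proof proceeds through a series of lemmas. We first show that, in the absence of cycles, the bisector of two merging centers becomes flat. We then integrate this property to a convex function. The lemmas use only Assumptions 1 and 2, so they also apply to robust losses.

The first lemma gives sufficiency. Its last step is the trapping argument of [1], which follows [19].

**Lemma 1.** *The method is convergent if $g$ is equivalent to the Euclidean distance. For the squared loss, it is convergent if $g$ is equivalent to a Bregman divergence $D$.*

*Proof.* In the first case, reassignment does not increase the total weighted loss $f$. Moving a center from $x$ to $x^+$ lowers $F_C$ by at least $\|x^+-x\|^2/(2\alpha)$.

In the second case, use the total weighted divergence $D$ instead. The average of $D(x,\cdot)$ over a cluster with mean $c$ equals $D(x,c)$ plus a constant. By (B2), the update lowers it by at least $D(x,x^+)$.

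In both cases the decreases are summable. Since the centers stay in a compact set, $x_{t+1}(i)-x_t(i)\to0$.

Let $x_*$ be a limit point of $x_t(i)$. There are finitely many subsets $C\subset\mathcal D$. Hence there is $\epsilon>0$ such that $\nabla F_C(x_*)\ne0$ implies $\|\nabla F_C\|\ge\epsilon$ on the $\epsilon$-ball around $x_*$. If $t$ is large and $x_t(i)$ lies in this ball, its cluster is therefore empty or satisfies $\nabla F_C(x_*)=0$. The update is then a non-expansive map fixing $x_*$. So $\|x_t(i)-x_*\|$ is eventually non-increasing, and it tends to $0$. ∎

We say that a weighted set $C$ *carries* $x$ to $x'$ if (1) maps $x$ to $x'$. This means that
$$\sum_{y\in C}p_y\big[\alpha\psi(y-x)-(x'-x)\big]=0,\tag{2}$$
which is linear in the weights. The next lemma lets us ignore the update of centers that are meant to stay in place.

**Lemma 2.** *Consider two different configurations of centers, each consisting of distinct points, that share the centers $b_1,\dots,b_m$. Suppose that in both configurations every data point has a unique nearest center. Suppose also that each of the remaining centers is carried by its cluster to its position in the other configuration. Then adding sufficiently heavy data points at $b_1,\dots,b_m$ gives a strict cycle.*

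*Proof.* Choose $\epsilon>0$ such that moving the shared centers by at most $2\epsilon$ changes no assignment and creates no tie, including for the new points. Give the new points weight $W$. A center within distance $\epsilon$ of $b_j$ is updated to a point within distance $(1-\alpha w(\epsilon))\epsilon+O(1/W)$ of $b_j$. For large $W$ this is at most $\epsilon$. By induction, the clusterings and the remaining centers alternate as prescribed. ∎

Call a pair $x\ne x'$ a *reversal* if
$$\frac{x-x'}{\alpha}\in\operatorname{int}\operatorname{conv}\big\{\psi(y-x'):\ g(x',y)\le g(x,y)\big\}.\tag{3}$$
In words, points that are at least as close to $x'$ as to $x$ can carry $x'$ to any position near $x$. The next lemma generalizes the Example.

**Lemma 3.** *Suppose that every neighborhood of some $x_0\in\Omega$ contains a reversal. Then there is a cycle. If $g$ has two-sided ties, there is a strict cycle with $K\le2d+1$.*

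*Proof.* Take a reversal $(x,x')$ close to $x_0$. By Steinitz's theorem on interior points of convex hulls, (3) is witnessed by a set $A=\{y_1,\dots,y_m\}$ with $m\le2d$.

Since $\psi$ is a homeomorphism near $0$, there is $z\in\Omega$ with $x'=x+\alpha\psi(z-x)$. For the same reason, there are finite sets $Z$, arbitrarily close to $z$, whose brackets in (2) positively span $\mathbb R^d$.

*Two-sided ties.* Move the points $y_k$ slightly, so that they all prefer $x'$ to $x$. We will perturb $x$, $z$ and the $y_k$ further, always keeping $x'=x+\alpha\psi(z-x)$. Each perturbation is small enough to preserve the witnessing property of $A$ and all strict inequalities obtained before it.

For $k=1,\dots,m$, proceed as follows. A continuous real function on a ball is not injective, so there are $c\ne c'$, arbitrarily close to $x$, with $g(c,y_k)=g(c',y_k)$. After a small move, $z$ prefers one of them, say $c$. After a small move, $y_k$ prefers $c'$. Replace $x$ by $c$, and put $b_k=c'$.

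At the end, the points $x,x',b_1,\dots,b_m$ are distinct, and for all $j,k$,
$$g(b_k,y_k)<g(x,y_k),\qquad g(x,z)<g(b_k,z),\qquad g(x',y_j)<g(b_k,y_j).$$
Fix these centers and replace $z$ by a nearby set $Z$ as above. The set of ties between two centers is closed and nowhere dense, so a last perturbation of $A\cup Z$ removes all ties.

In the configuration $(x,b_1,\dots,b_m)$, the first cluster is $Z$. In the configuration $(x',b_1,\dots,b_m)$, it is $A\cup Z_1$ for some $Z_1\subset Z$. Choose positive weights so that $Z$ carries $x$ to $x'$. Then choose positive weights on $A$ so that $A\cup Z_1$ carries $x'$ to $x$. Lemma 2 applies.

*General case.* We construct a run $(c,c)\to(x',x)\to(c,c)$ with $c$ near $x$. At $(c,c)$, every assignment is allowed.

Choose $Z$ disjoint from $A\cup\{x\}$, and let $Z_1$ consist of its points that prefer $x'$ to $x$. For $c$ near $x$, choose positive weights, continuous in $c$, such that $Z$ carries $c$ to $x'$ and $A\cup Z_1$ carries $x'$ to $c$. Multiply these weights by a small $\eta>0$. Add a point $x+v$ of weight $1$, with $v$ so small that it prefers $x$ to $x'$.

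It remains to make $\{x+v\}\cup(Z\setminus Z_1)$ carry $x$ to $c$, and $\{x+v\}\cup A$ carry $c$ to $x$. With $\mu=c-x$, these conditions read
$$\mu-\alpha v=R_1,\qquad(1-\alpha)\mu+\alpha v=R_2,$$
where the remainders $R_1,R_2$ are continuous in $(\mu,v)$ and of size $o(\|\mu\|+\|v\|)+O(\eta)$. The linear map on the left is invertible. Brouwer's fixed point theorem, applied on a small ball and with $\eta$ small, gives a solution. ∎

The next lemma expresses the absence of reversals as a flatness property.

**Lemma 4.** *Suppose that every point of $\Omega$ has a neighborhood containing no reversal. Then the following holds.*

> **(F)** *Let $x_n\ne x_n'$ both converge to $x\in\Omega$. There are a subsequence and a nonzero affine function $\ell$, with $\ell(x)=0$, such that for every $y\in\Omega$ with $\ell(y)\ne0$, the difference $g(x_n',y)-g(x_n,y)$ is eventually nonzero and has the sign of $\ell(y)$.*

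*Proof.* For large $n$, separation in (3) gives a unit vector $\nu_n$ such that
$$g(x_n',y)\le g(x_n,y)\ \Longrightarrow\ \langle\nu_n,\psi(y-x_n')\rangle\ge-\|x_n-x_n'\|/\alpha.$$
Pass to a subsequence with $\nu_n\to\nu$. Since $w>0$, every $y$ with $\langle\nu,y-x\rangle<0$ eventually prefers $x_n$.

Exchanging the two sequences gives, along a further subsequence, a unit vector $\nu'$ such that every $y$ with $\langle\nu',y-x\rangle<0$ eventually prefers $x_n'$. These two half-spaces are disjoint near $x$, so $\nu'=-\nu$. Take $\ell(y)=\langle\nu,x-y\rangle$. ∎

The rest of the argument is geometric. We first use distances to fixed points as coordinates.

**Lemma 5.** *Assume (F). Let $y_1,\dots,y_d\in\Omega$ affinely span a hyperplane $\Pi$, and let $x_0\in\Omega\setminus\Pi$. The functions $r_k=g(\cdot,y_k)$ map some open neighborhood $U\subset\Omega\setminus\Pi$ of $x_0$ homeomorphically onto an open box.*

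*Let $y=\sum_k\lambda_ky_k\in\Omega$, with $\sum_k\lambda_k=1$. On $U$, the function $g(\cdot,y)$ is strictly increasing in $r_k$ if $\lambda_k>0$, and independent of $r_k$ if $\lambda_k=0$.*

*Proof.* If $(r_1,\dots,r_d)$ were not injective near $x_0$, then (F) would give a nonzero affine function vanishing at $x_0,y_1,\dots,y_d$. This is impossible, and the first claim follows from invariance of domain.

Let $x_n,x_n'$ converge to the same point of $U$ and differ only in the coordinate $r_k$, with $r_k(x_n')>r_k(x_n)$. Any function $\ell$ given by (F) vanishes at $y_j$ for $j\ne k$. It is nonzero, so $\ell(y_k)>0$, and $\ell(y)=\lambda_k\ell(y_k)$.

For $\lambda_k\ne0$, the function $g(\cdot,y)$ is therefore locally strictly monotone in $r_k$, with the sign of $\lambda_k$. Hence it is strictly monotone in $r_k$. If $\lambda_k=0$, approximate $y$ in $\Pi$ by points with $\lambda_k>0$ and by points with $\lambda_k<0$. ∎

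Applying Lemma 5 to other affine bases of $\Pi$ gives the following consequence.

> **(D)** If $y\in\Pi\cap\Omega$ is an affine combination of $z_1,\dots,z_m\in\Pi\cap\Omega$, then near every point of $\Omega\setminus\Pi$, the function $g(\cdot,y)$ is a function of $g(\cdot,z_1),\dots,g(\cdot,z_m)$.

The next lemma straightens all spheres centered in a simplex at once. For nonzero $\lambda\in[0,\infty)^d$, write $y(\lambda)=\sum_k\lambda_ky_k/\sum_k\lambda_k$.

**Lemma 6.** *In Lemma 5, the box can be shrunk so that there are continuous, strictly increasing functions $u_k=u_k(r_k)$ with the following property. For every such $\lambda$, the function $g(\cdot,y(\lambda))$ is a strictly increasing function of $\langle\lambda,u\rangle$ on $U$.*

*Proof.* The barycenter $y(\mathbf 1)$ lies strictly between $y_k$ and $y(\mathbf 1-e_k)$. Apply Lemma 5 to an affine basis of $\Pi$ containing these two points, and shrink $U$ accordingly. Then $g(\cdot,y(\mathbf 1))$ is a function of $r_k$ and $g(\cdot,y(\mathbf 1-e_k))$, strictly increasing in both. The second argument does not depend on $r_k$.

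Thus the comparison by $y(\mathbf 1)$ of two points with the same $r_k$ does not depend on that common coordinate. Since $d\ge3$, Debreu's theorem gives functions $u_k$ for which the claim holds with $\lambda=\mathbf 1$.

Let $\mathcal G$ be the set of $\lambda$ for which $g(\cdot,y(\lambda))$ is constant on each level set of $\langle\lambda,u\rangle$. It contains $e_1,\dots,e_d$ and $\mathbf 1$. By continuity of $g$, it is closed in $[0,\infty)^d\setminus\{0\}$.

The set $\mathcal G$ obeys the following rule: if subspaces $E_1,\dots,E_m$, each spanned by members of $\mathcal G$, intersect in the line through $\lambda\ge0$, then $\lambda\in\mathcal G$. Indeed, by (D), the function $g(\cdot,y(\lambda))$ is locally invariant under translations of $u$ along each $E_j^\perp$, and these subspaces add up to $\lambda^\perp$.

We now follow von Staudt's construction of the rational points of a projective plane. First,
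$$\mathbb R(e_i+e_j)=\operatorname{span}(e_i,e_j)\cap\operatorname{span}(\mathbf 1,\ e_k:k\ne i,j),$$
so $e_i+e_j\in\mathcal G$. Next, work within any three coordinates. If $(a,b,1)\in\mathcal G$ and $(a,b)\neq0$, then $(a,b,0)\in\mathcal G$, by intersecting $\operatorname{span}((a,b,1),e_3)$ with $\operatorname{span}(e_1,e_2)$. Moreover,
$$\begin{aligned}\mathbb R(a+1,1,1)&=\operatorname{span}((a,1,0),(1,0,1))\cap\operatorname{span}((0,1,1),e_1),\\ \mathbb R(a,b,1)&=\operatorname{span}((a,0,1),e_2)\cap\operatorname{span}((0,b,1),e_1).\end{aligned}$$
By induction, the first identity gives $ae_i+e_j\in\mathcal G$ for all positive integers $a$. The second then gives $ae_i+be_j\in\mathcal G$ for positive integers $a,b$. By scaling and closedness, this holds for all real $a,b>0$.

Finally, a strictly positive $\lambda$ spans the intersection, over $k\ge2$, of the subspaces
$$\operatorname{span}(\lambda_1e_1+\lambda_ke_k,\ e_j:j\ne1,k).$$
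So $\mathcal G$ contains every $\lambda$. Strict monotonicity follows from Lemma 5. ∎

Since $g$ need not be differentiable, we introduce a substitute for the direction of its gradient.

**Definition 3.** Let $u$ map an open set $U\subset\Omega$ homeomorphically onto an open subset of $\mathbb R^d$, and let $s:U\times\Omega\to\mathbb R^d$. We say that $g$ *follows $s$ in the chart $u$* if the following holds. Whenever $x_n\ne x_n'$ converge to $x\in U$, the directions of $u(x_n')-u(x_n)$ converge to $v$, and $\langle s(x,y),v\rangle>0$, we have $g(x_n',y)>g(x_n,y)$ for all large $n$.

A *potential* on an open convex set is a strictly convex differentiable function $\phi$ such that $g$ follows $s(x,y)=x-y$ in the chart $\nabla\phi$.

**Remark 5.** If $g$ follows $s$, then $g(\cdot,y)$ increases strictly along every $C^1$ curve $\gamma$ in the chart with $\langle s,\dot\gamma\rangle>0$. Suppose also that $s(\cdot,y)$ is the gradient of a $C^1$ function $h(\cdot,y)$. Near any point where this gradient is nonzero, $g(\cdot,y)$ and $h(\cdot,y)$ then order points identically. To see this, take local $C^1$ coordinates of which $h$ is one. Joining points by segments gives the strict inequalities, and continuity gives the equalities.

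The following lemma is the central step.

**Lemma 7.** *If (F) holds, then there is a potential on $\Omega$.*

*Proof.* Fix $x_0\in\Omega$, and choose $y_1,\dots,y_d$, $U$ and $u$ as in Lemma 6. Let $\lambda_0(y)$ and $\lambda(y)\in\mathbb R^d$ be the barycentric coordinates of $y$ with respect to $x_0$ and $y_1,\dots,y_d$. On $U$ we have $\lambda_0>0$. Define
$$X(x)=\frac{\lambda(x)}{\lambda_0(x)},\qquad s(x,y)=\lambda(y)-\lambda_0(y)X(x).$$
Every affine function $\ell$ that vanishes at $x$ satisfies
$$\ell(y)=\sum_ks_k(x,y)\,\ell(y_k).\tag{4}$$

*Step 1: $g$ follows $s$ in the chart $u$.* Take $x_n,x_n',v,y$ as in Definition 3. Suppose first that $v$ has entries of both signs. Every subsequence has a further subsequence with a function $\ell$ given by (F).

By Lemma 6, the nonzero linear forms $\sum_k\lambda_k\ell(y_k)$ and $\langle\lambda,v\rangle$ never have opposite signs on the open positive orthant. The second changes sign there. Hence $(\ell(y_k))_k$ is a positive multiple of $v$, and (4) gives $\ell(y)>0$, as required.

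For general $v$, choose $\zeta\ne0$ orthogonal to both $s(x,y)$ and $\mathbf 1$. This is possible since $d\ge3$. For large $M$, both vectors $v/2\pm M\zeta$ have entries of both signs, and both have positive inner product with $s(x,y)$. Apply the previous case twice, passing through the point with coordinates
$$u(x_n)+\|u(x_n')-u(x_n)\|\,(v/2+M\zeta).$$

*Step 2: $X$ is a gradient in the chart $u$.* Fix a strictly positive vector $\lambda$ with $\langle\lambda,\mathbf 1\rangle=1$. Let $\gamma:[0,1]\to u(U)$ be a closed $C^1$ curve with $\langle\lambda,\dot\gamma\rangle=0$. Suppose that $I=\int_0^1\langle X(\gamma),\dot\gamma\rangle\ne0$. Define another closed $C^1$ curve by
$$\gamma_\epsilon(\sigma)=\gamma(\sigma)+\epsilon\Big(\int_0^\sigma\langle X(\gamma),\dot\gamma\rangle-\sigma I\Big)\mathbf 1 .$$
Let $y\in\Omega$ have barycentric coordinates $(\epsilon,\lambda)/(1+\epsilon)$. By continuity of $X$, uniformly along $\gamma_\epsilon$,
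$$(1+\epsilon)\langle s(\cdot,y),\dot\gamma_\epsilon\rangle=\langle\lambda-\epsilon X(\gamma_\epsilon),\dot\gamma_\epsilon\rangle=-\epsilon I+o(\epsilon).$$
This is positive for small $\epsilon$ of the appropriate sign. Then $g(\cdot,y)$ increases strictly around a closed curve, which is impossible. So $I=0$.

Mollifications of $X$ also have zero circulation around such curves, on smaller boxes. By Stokes' theorem, their antisymmetrized derivatives vanish on every $2$-plane orthogonal to some strictly positive vector. For $d\ge3$ these planes form a nonempty open set, so the antisymmetrized derivatives vanish identically. Passing to the limit, $X=\nabla_u\Phi$ for a $C^1$ function $\Phi$ on the box.

*Step 3: a local potential.* Set
$$h(x,y)=\langle\lambda(y),u(x)\rangle-\lambda_0(y)\Phi(u(x)).$$
This function is affine in $y$. Its gradient in $u$ is $s(x,y)$, which vanishes only for $x=y$.

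Choose a closed Euclidean ball $B\subset U$ around $x_0$, a smaller open ball $B'$, and $c>0$, such that $g<c$ on $B'\times B'$ and $g>c$ on $\partial B\times B'$. For $y\in B'$, minimize $h(\cdot,y)$ over the compact set $\{x\in B:g(x,y)\le c\}$. By Remark 5, every $x\ne y$ in this set has nearby points where both $h$ and $g$ are smaller. So $y$ is the unique minimizer.

It follows that, on $B'$,
$$\phi(y):=-h(y,y)=\max_{x\in B'}\big(-h(x,y)\big),$$
with the maximum attained only at $x=y$. Hence $\phi$ is strictly convex. Its supporting functions $-h(x,\cdot)$ depend continuously on $x$, so $\phi$ is differentiable and $T_x=-h(x,\cdot)$.

Let $x_n\ne x_n'$ converge to $x\in B'$, and let the directions of $\nabla\phi(x_n')-\nabla\phi(x_n)$ converge to $\nu$. Along any subsequence on which the directions in the chart $u$ converge to some $v$, we have
$$\frac{T_{x_n}-T_{x_n'}}{\|u(x_n')-u(x_n)\|}\longrightarrow\langle s(x,\cdot),v\rangle .$$
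The limit is an affine function that vanishes at $x$ and equals $v_k$ at $y_k$. It is therefore a positive multiple of $y\mapsto\langle x-y,\nu\rangle$. By Step 1, $\phi$ is a potential on $B'$.

*Step 4: gluing.* By Definition 3, the limit direction $\nu$ is determined by the eventual preferences between $x_n$ and $x_n'$. Two potentials on overlapping balls therefore satisfy the hypothesis of Lemma 11 in the Appendix. On the overlap they differ by a unique positive factor and a unique affine term. Since $\Omega$ is simply connected, a local potential continues to all of $\Omega$. The result is locally strictly convex, hence strictly convex. ∎

The last lemma passes from a potential to equivalence.

**Lemma 8.** *Let $\phi$ be a potential on $\Omega$, with divergence $D$. Every point has a convex neighborhood on which $g$ and $D$ are equivalent. They are equivalent on $\Omega$ if Assumption 3(b) or 3(c) holds, or if all spheres of $D$ are connected.*

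*Proof.* By (B1) and Remark 5, the functions $g(\cdot,y)$ and $D(\cdot,y)$ order points identically near every $x\ne y$. Hence each is constant on every connected sphere of the other. By (B2), both increase strictly along rays from $y$.

Suppose that the spheres of one of them are connected, up to some radius. Within that radius, the other is a function of it. This function is strictly increasing, since any two values are attained on a common ray.

Finally, the sphere of a compact ball meets every ray from $y$ exactly once, so it is connected. This applies to small balls of $D$, locally uniformly in $y$, and to all balls of $g$ under Assumption 3(b). ∎

We can now assemble the proof of the main result.

*Proof of Theorem 1.* Lemma 1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate.

Suppose that there is no cycle, or that $g$ has two-sided ties and there is no strict cycle with $K\le2d+1$. Lemmas 3 and 4 give (F), and Lemma 7 gives a potential. Under Assumption 3(b) or 3(c), Lemma 8 gives condition 3. Under Assumption 3(a), Lemma 9 below, which does not use Theorem 1, shows that the spheres of $D$ are connected. So Lemma 8 applies in this case too. ∎

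## V. Analysis of the admissible distances

In this section we determine which distances remain when $g$ is symmetric, as in [1], and when the loss is robust.

### A. Case study: Symmetric distances

Let $\kappa\in\{1,0,-1\}$. Let $\xi_0,\xi_1,\dots,\xi_d$ be a basis of the affine functions on $\mathbb R^d$, and write $\xi=(\xi_1,\dots,\xi_d)$. Suppose that on $\Omega$
$$\xi_0^2+\kappa\|\xi\|^2>0,\qquad\text{and }\xi_0>0\text{ if }\kappa\le0.\tag{5}$$
Put $N=(\xi_0^2+\kappa\|\xi\|^2)^{1/2}$. According to the value of $\kappa$, the map $(\xi_0,\xi)/N$ embeds $\Omega$ in the unit sphere, in Euclidean space, or in the hyperboloid model of hyperbolic space. We call the distance $\theta(x,y)$ between the images a *model distance*.

Define $\phi_\theta=\kappa N$ for $\kappa=\pm1$, and $\phi_\theta=\|\xi\|^2/(2\xi_0)$ for $\kappa=0$. Differentiation shows that its Bregman divergence is, respectively,
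$$N(y)(1-\cos\theta),\qquad N(y)\,\theta^2/2,\qquad N(y)(\cosh\theta-1),\tag{6}$$
for $\kappa=1,0,-1$. In particular, $\phi_\theta$ is strictly convex, and its divergence is equivalent to $\theta$.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $g$ be symmetric. The method is convergent if and only if $g$ is equivalent to a model distance. In particular, for a continuous metric on $\mathbb R^d$, the method is convergent if and only if the metric is equivalent to one of the following:*

1. *a Mahalanobis distance $\|A(x-y)\|$, with $A$ an invertible $d\times d$ matrix;*
2. *the angle between $A(1,x)$ and $A(1,y)$, with $A$ an invertible $(d+1)\times(d+1)$ matrix.*

Thus every norm that does not come from an inner product has a cycle. Every $\ell_p$ norm with $1<p<\infty$, $p\ne2$, has a strict one. The theorem follows from the proof of Theorem 1, from (6), and from the next lemma.

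**Lemma 9.** *Let $g$ be symmetric and let $\phi$ be a potential on $\Omega$. Up to a positive factor and an affine term, $\phi=\phi_\theta$ for a model distance $\theta$. If $\Omega=\mathbb R^d$, then $\theta$ has one of the two forms in Theorem 2, and its spheres are connected.*

*Proof.* Let $U$ be an open convex set on which $g$ and $D$ are equivalent, as given by Lemma 8. For hyperplanes $H,H'$, write $H'\perp H$ if $H'=\beta(c,e)$ for some distinct $c,e\in H\cap U$. Symmetry of $g$ gives
$$H=\beta(a,b),\quad a,b\in U,\quad a\in H',\quad H'\perp H\quad\Longrightarrow\quad b\in H'.\tag{7}$$
Indeed, $g(b,c)=g(a,c)=g(a,e)=g(b,e)$.

*Step 1: perpendicularity at a point.* Fix $x\in H\cap U$. By Lemma 12 in the Appendix, applied to $\phi|_H$, every hyperplane of $H$ through $x$ has the form $H'\cap H$ with $H'\perp H$. Choose $d-1$ such hyperplanes $H'$ whose traces on $H$ meet only in $x$. Their intersection is a line $\Lambda$ transversal to $H$.

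Let $a\in\Lambda\setminus\{x\}$ be near $x$. Lemma 12 gives $b\in U$ with $\beta(a,b)=H$, and (7) gives $b\in\Lambda$.

Now let $H'=\beta(c,e)\perp H$ be any such hyperplane through $x$. By (B2), we can slide $c$ along its ray from $x$ to a point $c_a$ with $a\in\beta(c_a,e)$, where $c_a\to c$ as $a\to x$. By (7), the hyperplane $\beta(c_a,e)$ contains $a$ and $b$, hence all of $\Lambda$. In the limit, $\Lambda\subset H'$.

Conversely, a hyperplane containing $\Lambda$ is determined by its trace on $H$. So, for hyperplanes through $x$, we have $H'\perp H$ if and only if $\Lambda\subset H'$. In that case $a,b\in H'$, and therefore $H\perp H'$.

Let $V_x$ be the $d$-dimensional space of affine functions vanishing at $x$. We have obtained a symmetric relation on $V_x$, in which the elements related to any nonzero element form a hyperplane not containing it. By the Birkhoff–von Neumann theorem, this relation is orthogonality for an inner product $G_x$. Shrinking $U$ does not change $\Lambda$, so $G_x$ is well defined up to scale.

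*Step 2: a single form.* For $x,x'\in U$, the forms $G_x$ and $G_{x'}$ define the same orthogonality on $V_x\cap V_{x'}$. Hence they are proportional there. Any three of the spaces $V_x$ have a nonzero intersection, since $d\ge3$.

Choose affinely independent $x_0,\dots,x_d\in U$, and scale every $G_x$ to agree with $G_{x_0}$ on their common domain. By the triple intersections, any two of the forms now agree on their common domain. In the basis of barycentric coordinates, the spaces $V_{x_k}$ are the coordinate hyperplanes. So there is a symmetric bilinear form $G$ on all affine functions that restricts to each $G_{x_k}$.

For any other $x\in U$, the quadratic form $G-G_x$ vanishes on the hyperplanes $V_x\cap V_{x_k}$ of $V_x$. At least three of these are distinct, so $G=G_x$ on $V_x$.

The same argument shows that the forms $G$ obtained from overlapping neighborhoods are proportional. Since $\Omega$ is connected, one form $G$ works everywhere.

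The form $G$ is positive definite on a hyperplane. It therefore has the matrix $\operatorname{diag}(\kappa,1,\dots,1)$ in some basis $\xi_0,\dots,\xi_d$, with $\kappa\in\{1,0,-1\}$. Positive definiteness on every $V_x$ is condition (5), after a possible change of sign of $\xi_0$. Let $\theta$ be the resulting model distance.

*Step 3: identification.* The tangent functions $T^\theta_x$ of $\phi_\theta$ satisfy $G(T_x^\theta,\ell)=\ell(x)/N(x)$ for $\kappa=\pm1$. For $\kappa=0$, the same holds up to a term independent of $x$.

Hence, for both $\phi_\theta$ and $\phi$, the bisector of nearby points $x,x'$ meets $[x,x']$ and is $G$-orthogonal to every hyperplane containing this segment. For $\phi$, this is the definition of $\perp$.

Let $x,x'\to x_*$, with the direction of $x'-x$ converging to $v$. Both bisectors converge to the unique hyperplane through $x_*$ that is $G$-orthogonal to all hyperplanes containing $x_*+\mathbb Rv$. This hyperplane is transversal to $v$, and both gradient increments have positive inner product with $x'-x$. So their directions have the same limit, and Lemma 11 gives the first claim.

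Finally, let $\Omega=\mathbb R^d$. The case $\kappa=-1$ is impossible, because the cone $\{\xi_0>\|\xi\|\}$ contains no line. If $\kappa=0$, the positive affine function $\xi_0$ is constant, so $\theta$ is a Mahalanobis distance. If $\kappa=1$, then $\theta$ is the stated angle. Its spheres are intersections of round spheres with an open hemisphere, and so are connected. ∎

### B. Case study: Robust losses

We now turn to losses that reduce the influence of distant points.

**Theorem 3.** *Let $\Omega=\mathbb R^d$, let $\alpha\in(0,1]$, and let Assumptions 1–3 hold, with $w$ not constant. The method is convergent if and only if $g$ is equivalent to the Euclidean distance. Otherwise it has a cycle. If $g$ has two-sided ties, the cycle can be taken strict, with $K\le2d+1$.*

**Remark 6.** For continuous $g$, equivalence to the Euclidean distance is the same as the condition
$$g(x,y)\le g(z,y)\ \Longrightarrow\ f(x,y)\le f(z,y),$$
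which is Assumption 1 of [1]. For example, a Mahalanobis distance that is not a multiple of the Euclidean one always converges with the squared loss. With the Huber loss it has a strict cycle, for every threshold $\delta$ and every step-size in $(0,1]$.

The argument of Section IV already reduces the problem to Bregman divergences. The next lemma gives a second obstruction, in which two centers move.

**Lemma 10.** *Let $g$ be equivalent to a Bregman divergence $D$ on $\mathbb R^d$. Suppose that $w(\|y-a\|)/w(\|y-b\|)$ is not constant on some bisector $\beta(a,b)$. Then there is a strict cycle with $K=2d$.*

*Proof.* Choose $y_1,y_2\in\beta(a,b)$ with different ratios, and $y_3\in\beta(a,b)$ off the line through them. The vectors $y_j-a$ are linearly independent, and so are the vectors $y_j-b$.

*Moving centers.* By (B1) and the implicit function theorem, there are curves $a_\sigma,b_\sigma$, starting at $a,b$ and $C^1$ in the chart $\nabla\phi$, with the following properties. Along both, $D(\cdot,y_1)$ and $D(\cdot,y_2)$ decrease at unit rate. The function $D(\cdot,y_3)$ decreases at unit rate along the first curve and is constant along the second.

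The initial velocities $\nu_a,\nu_b$ satisfy
$$\langle\nu_a,y_j-a\rangle=\langle\nu_b,y_j-b\rangle=1,\qquad j=1,2.\tag{8}$$
For small $\sigma>0$, the hyperplanes $\beta(a,b)$ and $\beta(a_\sigma,b_\sigma)$ are distinct, and both contain $y_1,y_2$. The two moving centers will be at $(a,b)$ at even times and at $(a_\sigma,b_\sigma)$ at odd times.

*Fixed centers.* Choose $z_1,\dots,z_{d-1}$ that prefer $a$ to $b$, such that the vectors $z_k-a$ form a basis of $\nu_a^\perp$. For each $k$ there is a vector $n$ such that
$$\langle n,z_k-a\rangle=0,\qquad\langle n,y-a\rangle<0\quad\text{for }y\in\{y_1,y_2\}\cup\{z_j:j\ne k\}.$$
To find it, prescribe $n$ on $\nu_a^\perp$, and then subtract a large multiple of $\nu_a$, using (8).

Move from $a$ along the level set of $D(\cdot,z_k)$, with initial velocity $n$ in the chart. This gives a point $c_k\ne a$, arbitrarily close to $a$, which ties with $a$ at $z_k$. All the other listed points prefer $a$ to $c_k$. Construct $z_k',c_k'$ at $b$ in the same way. The points $c_k,c_k'$ are the fixed centers.

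We have $T_{a_\sigma}-T_a=\sigma\langle\nu_a,\cdot-a\rangle+o(\sigma)$. The hyperplanes $a+\nu_a^\perp$ and $\beta(a,c_k)$ both contain $z_k$, and they are distinct because only the first contains $a$. Hence, for small $\sigma>0$, the hyperplanes $\beta(a,c_k)$ and $\beta(a_\sigma,c_k)$ are distinct and meet at a point that tends to $z_k$. The same holds at $b$.

*Data.* Near a crossing of two distinct hyperplanes, all four sign patterns occur. We can therefore choose the following data points, without ties and with limits as $\sigma\to0$.

1. The points $a\pm\epsilon e_k$ and $b\pm\epsilon e_k$, for a small fixed $\epsilon$. These always belong to the respective moving center.
2. Two points tending to each $z_k$. One belongs to the first moving center only at even times, and the other only at odd times. At the remaining times they belong to $c_k$. Likewise, two points tending to each $z_k'$.
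3. Two points tending to each of $y_1,y_2$. They alternate between the two moving centers, in opposite phases.

*Weights.* The equations (2), for two centers and two parities, take the form $\sum_yp_y\Psi_y=0$, with $\Psi_y\in\mathbb R^{4d}$. We claim that the limits of the vectors $\Psi_y$ as $\sigma\to0$ positively span $\mathbb R^{4d}$.

The first group positively spans the subspace on which the even and odd blocks agree. Modulo this subspace, and up to the factor $\alpha$, the other two groups give
$$\pm(\psi(z_k-a),0),\qquad\pm(0,\psi(z_k'-b)),\qquad\pm(\psi(y_j-a),-\psi(y_j-b)).$$
The first two families positively span $\nu_a^\perp\times\nu_b^\perp$. Modulo that subspace, (8) reduces the last family to
$$\pm\big(w(\|y_j-a\|),\,-w(\|y_j-b\|)\big),\qquad j=1,2.$$
These vectors positively span $\mathbb R^2$, because the two ratios differ. This proves the claim.

Positive spanning persists for small $\sigma>0$, so the equations have a solution with positive weights. Lemma 2 gives a strict cycle with $2+2(d-1)$ centers. ∎

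*Proof of Theorem 3.* Sufficiency is Lemma 1. Suppose that there is no cycle of the stated kind. As in the proof of Theorem 1, $g$ is equivalent to the divergence of some $\phi$. By Lemma 10, the functions $w(\|\cdot-a\|)$ and $w(\|\cdot-b\|)$ are proportional on every bisector $\beta(a,b)$.

Choose $r_0>0$ such that $w$ is not constant on $[r_0,\infty)$, and let $0<\|a-b\|<r_0$. Suppose that the orthogonal projections $\bar a,\bar b$ of $a,b$ onto $\beta(a,b)$ are different.

On the line through them, the function $w(\|\cdot-a\|)$ is symmetric about both $\bar a$ and $\bar b$, and is therefore periodic. It is also non-increasing away from $\bar a$, so it is constant. Since $\|a-\bar a\|<r_0$, this contradicts the choice of $r_0$.

Hence $a-b$ is normal to $\beta(a,b)$. By (B3) and strict convexity, $\nabla\phi(a)-\nabla\phi(b)$ is a positive multiple of $a-b$. Lemma 11 shows that $\phi$ equals $\|\cdot\|^2$, up to a positive factor and an affine term. ∎

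## VI. Conclusion

We determined the assignment distances for which $K$-means and its gradient versions converge on every dataset, in dimension at least three. Convergence forces a cost that both steps decrease, even when the distance is merely continuous. For the squared loss, this leaves the Bregman divergences, and among symmetric distances the three classical geometries. For the Huber loss, it leaves the Euclidean distance alone. The results concern worst-case data, and do not say how often cycles occur in practice.

Two cases are not settled here. The first is dimension $d\le2$. In the plane, property (F) holds for every smooth strictly convex norm, so other obstructions are needed. The second is the unnormalized step of [1], for which a heavy data point does not immobilize a center as it does in Lemma 2.

## Appendix

We first state the two cited theorems in the form used above.

**Debreu's theorem** [16]. *Let $F$ be a continuous function on a product of $d\ge3$ open intervals, strictly increasing in each variable. Suppose that, for each $k$, the validity of $F(r)\le F(r')$ for points with $r_k=r_k'$ does not depend on this common coordinate. Then there are continuous, strictly increasing functions $u_k$ such that $F(r)\le F(r')$ if and only if $\sum_ku_k(r_k)\le\sum_ku_k(r_k')$.*

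The hypothesis is usually stated for arbitrary sets of common coordinates. That version follows by changing one coordinate at a time.

**The Birkhoff–von Neumann theorem** [17], [18]. *Let $V$ be a real vector space of finite dimension at least three. Let $E\mapsto E^\perp$ be an inclusion-reversing involution on its subspaces, with $E\cap E^\perp=\{0\}$. Then $E^\perp$ is the orthogonal complement of $E$ for some inner product on $V$.*

In Lemma 9, take $E^\perp$ to be the set of elements related to all of $E$. By symmetry of the relation, it suffices to test a basis of $E$, so $\dim E^\perp\ge d-\dim E$. Equality holds because $E\cap E^\perp=\{0\}$. Together with $E\subset E^{\perp\perp}$, this gives $E^{\perp\perp}=E$.

The next lemma shows that a convex function is essentially determined by the directions of its gradient increments.

**Lemma 11.** *Let $\phi,\tilde\phi$ be strictly convex and differentiable on an open convex subset of $\mathbb R^d$. Suppose that, whenever $x_n\ne x_n'$ converge to the same point of this set, the directions of $\nabla\phi(x_n')-\nabla\phi(x_n)$ and $\nabla\tilde\phi(x_n')-\nabla\tilde\phi(x_n)$ differ by $o(1)$. Then $\tilde\phi-c\phi$ is affine for some $c>0$.*

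*Proof.* Let $\Xi=\nabla\tilde\phi\circ(\nabla\phi)^{-1}$, and let $[q,q']$ be a nondegenerate segment in its domain. If $\langle\omega,q'-q\rangle>0$, the hypothesis shows that $\langle\omega,\Xi\rangle$ is locally strictly increasing along the segment. Hence $\langle\omega,\Xi(q')-\Xi(q)\rangle>0$. This holds for every such $\omega$, so $\Xi(q')-\Xi(q)$ is a positive multiple of $q'-q$.

The multiples for the three sides of a nondegenerate triangle must coincide. So $\Xi(q)=cq+q_0$ on each ball in the domain. Since the domain is connected, $c$ and $q_0$ are the same for all balls. ∎

The last lemma provides local mirror images.

**Lemma 12.** *Let $\phi$ be strictly convex and differentiable near $x$, and let $H$ be a hyperplane through $x$. For every $a\notin H$ close to $x$ there is $b\ne a$ with $\beta(a,b)=H$. It can be chosen so that $b\to x$ as $a\to x$.*

*Proof.* Let $n$ be the unit normal of $H$ with $\langle n,a-x\rangle<0$. For small $\sigma\ge0$, define $b_\sigma$ by $\nabla\phi(b_\sigma)=\nabla\phi(a)+\sigma n$. By (B1), the function $\sigma\mapsto D(b_\sigma,x)$ has a negative derivative at $0$.

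Fix a small $\sigma_0>0$. If $a$ is close enough to $x$, then $D(b_{\sigma_0},x)>D(a,x)$. Hence $D(b_\sigma,x)=D(a,x)$ for some $\sigma\in(0,\sigma_0)$. The bisector $\beta(a,b_\sigma)$ contains $x$ and has normal $n$, so it equals $H$. Since $\sigma_0$ can be taken arbitrarily small, the last claim follows. ∎
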